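\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,setspace,natbib,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QED}{\textbf{Q.E.D.}}

\begin{document}
\onehalfspacing
\title{Pure Bundling of Scarce Products: A Characterization for Multi-Dimensional Types under Regular Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $k$ units of each of several products and faces more than $k$ buyers with independent, non-additive, multi-dimensional values. Suppose that values for the grand bundle are regular, with a common upper limit and binding reserve prices, and that the other values vary continuously with them in distribution. I give a necessary and sufficient condition for pure bundling to maximize revenue among all Bayesian mechanisms. It consists of a sales-volume test, stated in the increasing convex order, and a test on excluded buyers that familiar assumptions make redundant. I then show that (i) if pure bundling is optimal, it stays optimal when buyers leave; and (ii) with identically distributed buyers, it is optimal only if it allocates efficiently whenever the stock sells out.
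\end{abstract}

\section{Introduction}

\citet{ghili} shows that, with monotonic preferences and single-peaked profits, the case for pure bundling comes down to whether the grand bundle outsells every smaller bundle. His assumptions make types one-dimensional, and he singles out a characterization for multi-dimensional types as the main open question. This paper gives such a characterization for products that are \emph{scarce}, meaning that there are fewer units of each product than there are buyers. The seller must then design a multi-product auction. This might be expected to be harder than monopoly pricing. For the question of pure bundling, however, competition among buyers turns out to simplify the problem.

I assume that buyers are independent, that demand for the grand bundle is regular, and that the other values vary continuously with the grand bundle's value in distribution (Assumptions \ref{a:reg} and \ref{a:cont}). Buyers may be asymmetric, products may be complements or substitutes, and a buyer's values may be correlated in any other way. Theorem \ref{t:main} shows that pure bundling is optimal among all mechanisms, including random ones, if and only if two tests are passed. First, there must be a way to share the opportunity cost of the grand bundle among its parts so that, at every cost level, the whole outsells the parts. With multi-dimensional types this comparison is made in the increasing convex order. Second, it must not pay to extend sales to buyers below the reserve price. The second test is automatically passed under either of two familiar assumptions.

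Under the same assumptions, the theorem has sharp consequences for identically distributed buyers. Pure bundling is optimal only if it is efficient whenever the stock sells out. Efficiency is not enough, however. Suppose two products have independent uniform values, and the pair is worth $\alpha$ times their sum. Then bundling is efficient once $\alpha\ge2$, but it is optimal if and only if $\alpha\ge4$. Also, with one unit of each of $n$ products, additional buyers can only work against pure bundling, and they stop mattering once there are $n$ of them.

Scarcity is used in the proof of necessity. With unlimited supply, which is the setting of \citet{ghili}, I prove only that the tests are sufficient.

Section \ref{s:lit} discusses earlier work. Section \ref{s:main} states the theorem and Section \ref{s:proof} proves it. Section \ref{s:disc} develops its implications, which are proved in the appendix. Section \ref{s:conc} closes with open questions.

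\section{Related Literature}\label{s:lit}

One strand of the literature considers a single buyer with non-additive values. The use of sales volumes is due to \citet{ghili}. \citet{yang25,yang26} and \citet{feng} study richer menus, keeping types one-dimensional. For multi-dimensional types, \citet{hh21} show that pure bundling is optimal if the relative values of smaller bundles rise with the value of the grand bundle in the first-order sense, and they give a partial converse. The idea that growing \emph{dispersion} of tastes also favors bundling appears, for two additive products, in \citet{hh15}. \citet{ddt} characterize pure bundling under additive values through a transport dual. \citet{zhong} develops a flow dual for non-additive values and studies the effect of complementarity. My parametric examples use the specification he studies.

A second strand considers auctions. \citet{palfrey}, \citet{chak} and \citet{sv} compare particular formats and find that bundling does better with few bidders. \citet{armstrong} and \citet{avery} study optimal auctions of two products. With additive values, \citet{jmm} show that a mixed bundling auction beats the pure bundling auction. The closest paper is \citet{levin}, who derives the optimal auction for complements when types are one-dimensional and identifies a case in which it bundles. \citet{cdw}, for finite type spaces, and \citet{kstz}, for additive values, establish strong duality. There, a mechanism is certified by finding a flow on the whole type space.

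To my knowledge, no earlier paper gives a condition on the value distributions that is both necessary and sufficient for pure bundling with competing buyers, non-additive values and a multi-dimensional continuum of types. The condition here involves no flow. Its only unknowns are finitely many monotone functions of one variable, and they can be written down in the cases of Section \ref{s:interp}. They price the supply constraints, as multipliers do in \citet{kstz}. I also borrow the reading of virtual values as marginal revenues from \citet{br}. Perturbing a mechanism by a small-probability lottery is a device used by \citet{yang25}.

\section{Main Result}\label{s:main}
\subsection{Setup and Notations}

There are $n\ge2$ products, $k$ units of each, and $m$ buyers, where $1\le k<m$. The seller has no costs. The grand bundle is $\bar b=\{1,\dots,n\}$, and a bundle $b$ is \emph{partial} if $\emptyset\ne b\subsetneq\bar b$. An allocation $\sigma=(b_1,\dots,b_m)$ is \emph{feasible} if each product belongs to at most $k$ of the bundles $b_i$.

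A buyer's type is a vector $v=(V,x)$. Here $V$ is his value for $\bar b$, and $x=(x_b)_b$ lists his values for the partial bundles. The empty bundle is worth zero. Buyer $i$'s type lies in a Borel subset $T_i$ of the cone
$$C=\{(V,x):\ 0\le x_b\le V\text{ for every partial }b\}.$$
Types are private and independent across buyers. Buyers are risk neutral, with quasi-linear utility.

A \emph{menu} for buyer $i$ assigns to each $v\in T_i$, measurably, a payment $p(v)$ and a vector $a(v)$ of probabilities for the nonempty bundles, with sum at most one, such that
$$u(v)\equiv a(v)\cdot v-p(v)\ \ge\ \max\{0,\ a(v')\cdot v-p(v')\}\qquad\text{for all }v,v'\in T_i.$$
A \emph{mechanism} maps reports to payments and to a lottery over feasible allocations, in such a way that each buyer's interim probabilities and payments form a menu. That is, mechanisms are Bayesian incentive compatible and interim individually rational. The seller maximizes expected revenue. \emph{Pure bundling is optimal} if some optimal mechanism never allocates a partial bundle.

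For bounded random vectors, write $Y\succeq Z$ if $\E g(Y)\ge\E g(Z)$ for every nondecreasing convex function $g$. This is the increasing convex order. A family $Y(q)$ is \emph{declining} on an interval if $Y(q)\succeq Y(q')$ whenever $q<q'$ lie in that interval.

\subsection{Assumptions and Characterization}

\begin{assumption}\label{a:reg}
\textbf{Regularity:} Each $V_i$ has a finite mean and a distribution $F_i$ with a continuous positive density $f_i$ on an interval $(\underline V_i,\bar V)$, where $\bar V\le\infty$ is common to all buyers. The virtual value $\varphi_i(V)=V-\frac{1-F_i(V)}{f_i(V)}$ is strictly increasing and somewhere negative. Both $\varphi_i$ and its inverse are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{a:cont}
\textbf{Continuity:} The conditional distribution of $v_i$ given $V_i$ is weakly continuous in $V_i$.\footnote{The set $T_i$ is understood to carry all of these conditional distributions, and to contain only types with $V\in(\underline V_i,\bar V)$.}
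\end{assumption}

Let $P_i(q)=F_i^{-1}(1-q)$ be buyer $i$'s inverse demand for $\bar b$, and let $R_i(q)=qP_i(q)$. Then $R_i'(q)=\varphi_i(P_i(q))$ and $R_i(0+)=0$. The optimal sales volume $q_i^*\in(0,1)$ solves $R_i'(q_i^*)=0$, and $r_i=P_i(q_i^*)$ is the reserve price. Define
$$c_i(q)=\max\{R_i'(q),0\}.$$
For $q\le q_i^*$, this is the unit cost at which the optimal sales volume of $\bar b$ equals $q$. It ranges over $[0,\bar V)$, because the average of $\varphi_i$ above $V$ equals $V$. I also write $c_i$ for the random variable $\max\{\varphi_i(V_i),0\}$. Finally, $x_i(q)$ denotes a random vector distributed as $x_i$ conditional on $V_i=P_i(q)$.

If only $\bar b$ is allocated, only $V$ matters to a buyer. By the argument of \citet{myerson}, the best such mechanism gives $\bar b$ to the (at most $k$) buyers with the highest strictly positive $c_i$. Call it the \emph{bundle auction}. It earns $\E S(c_1,\dots,c_m)$, where $S$ denotes the sum of the $k$ largest arguments. The question is whether any mechanism earns more.

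\begin{definition}\label{d:rule}
A \emph{cost-sharing rule} consists of nonnegative nondecreasing functions $\psi_{i,b}$ on $[0,\bar V)$, one for each buyer and bundle, with $\psi_{i,\emptyset}=0$ and $\psi_{i,\bar b}(c)=c$, such that
\begin{equation}\label{e:rule}
\sum_i\psi_{i,b_i}(c_i)\le S(c_1,\dots,c_m)
\end{equation}
for every feasible allocation and all $c_1,\dots,c_m\in[0,\bar V)$.
\end{definition}

Every rule satisfies $\psi_{i,b}(c)\le c$. When $k=1$, condition \eqref{e:rule} reduces to $\sum_i\psi_{i,b_i}(c)\le c$: however the grand bundle is split, the parts together cost no more than the whole. Let $\psi_i$ denote the vector of the $\psi_{i,b}$ over partial bundles.

\begin{definition}
Given a cost-sharing rule, the \emph{profit vector} at volume $q$ is the random vector
$$\Pi_i(q)=q\,x_i(q)-K_i(q),\qquad\text{where }K_i(q)=\int_0^q\psi_i(c_i(s))\,ds.$$
\end{definition}

Coordinate $b$ of $\Pi_i(q)$ is the profit from selling $q$ units of $b$ at the marginal buyer's value, net of the costs assigned to $b$. It is random because buyers who agree on the value of $\bar b$ may disagree on the values of its parts.

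\begin{theorem}\label{t:main}
Let $1\le k<m$. Under Assumptions \ref{a:reg} and \ref{a:cont}, pure bundling is optimal if and only if both of the following hold.
\begin{enumerate}[(i)]
\item \textbf{Volume test:} There is a cost-sharing rule under which $\Pi_i(q)$ is declining on $(0,q_i^*]$ for every buyer $i$.
\item \textbf{Exclusion test:} For every buyer $i$ and every menu,
$$\E\big[p(v_i)\one\{V_i\le r_i\}\big]\le q_i^*\,\E\big[u(v_i)\mid V_i=r_i\big].$$
\end{enumerate}
The two tests remain sufficient if $k\ge m$.
\end{theorem}

To read the volume test, fix a unit cost $c$ and take the volume at which the grand bundle's profit peaks. At that volume, the profits of the partial bundles, each charged its share of $c$, must already be falling. In this sense the whole outsells the parts. The exclusion test says that no menu collects more from the excluded types than it would cost to give every served type the average rent of the marginal types. Proposition \ref{p:excl} gives conditions under which this test can be dropped.

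\section{Proof of Theorem \ref{t:main}}\label{s:proof}

I begin with two remarks.

\begin{remark}\label{r:u}
Given a menu, extend $u$ to all vectors by $u(v)=\max\{0,\sup_{v'\in T_i}[a(v')\cdot v-p(v')]\}$. This function is finite, convex, nonnegative and nondecreasing, and $a(v)$ is a subgradient at each $v\in T_i$. On $T_i$ we have $-u(0)\le p(v)\le V$ and $u(v)\le u(0)+V$.
\end{remark}

\begin{remark}\label{r:smooth}
Call a function \emph{nice} if it is smooth and nondecreasing and its Hessian is everywhere positive definite. Every nondecreasing convex function is a locally uniform limit of nice functions: mollify it and add a small multiple of $\sum_j e^{z_j}$. Both operations preserve nonnegativity.
\end{remark}

\textbf{Proof of necessity.} Under scarcity, a served buyer's chance of winning rises strictly with $V$. His utility is therefore strictly convex in $V$, which leaves room to perturb it separately at each level of $V$. I show that such perturbations can be implemented and compute their cost. I then choose the perturbations that yield the two tests.

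\begin{definition}\label{d:H}
Let $H_i$ be the set of twice continuously differentiable functions $h(V,x)$ with the following properties on $C$:
\begin{enumerate}[(a)]
\item $h=0$ for $V\ge V_h$, for some $V_h<\bar V$;
\item $\nabla_xh\ge0$;
\item $h\ge0$ and $\partial_Vh\ge0$ for $V\le r_i$;
\item $h+M(V-r_i)_+^2$ is convex for some constant $M$.
\end{enumerate}
For $h\in H_i$, let $G_i(h)=\E[v_i\cdot\nabla h-h-c_i\,\partial_Vh]$, with $h$ evaluated at $v_i$.
\end{definition}

Each $H_i$ is a convex cone, and its members are bounded on $C$ together with their gradients. For now, fix $h_i\in H_i$ for every $i$. Also fix $\bar c\in(0,\bar V)$ such that each $h_i$ vanishes wherever $c_i\ge\bar c$.

An \emph{adjustment} assigns a bounded measurable intensity $\kappa_\sigma(v_1,\dots,v_m)\ge0$ to each feasible allocation $\sigma$. For small $\epsilon>0$, the seller can replace the outcome of the bundle auction by $\sigma$ with probability $\epsilon\kappa_\sigma$. This changes each buyer's interim probabilities by $\epsilon$ times a bounded function of his type, which I call the \emph{effect} of the adjustment. When intensities are added, effects add.

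\begin{lemma}\label{l:split}
For every $\tau>0$ there are a cost-sharing rule $\psi$ and an adjustment with the following properties. The effect on buyer $i$ is $\nabla_xh_i$ for the partial bundles and $-L_i$ for the grand bundle, where $L_i$ vanishes unless $0<c_i\le\bar c$. Moreover,
$$\sum_i\E[c_iL_i]\le\sum_i\E[\psi_i(c_i)\cdot\nabla_xh_i]+\tau.$$
\end{lemma}

\textbf{Proof of Lemma \ref{l:split}.} Take a grid $\Gamma=\{0,\delta,2\delta,\dots,\bar c\}$. For $c\le\bar c$, let $\hat c$ be $c$ rounded up to the grid. Each event $\{\hat c_i=g\}$, $g\in\Gamma$, has positive probability. For partial $b$, put
$$d_{i,b}(g)=\E[\partial_bh_i\,\one\{\hat c_i=g\}].$$
The sum $\bar d$ of all these numbers does not depend on $\delta$.

Consider the pairs $(\sigma,\gamma)$ in which $\gamma\in\Gamma^m$ and $\sigma$ is a feasible allocation that contains a partial bundle and gives $\bar b$ only to buyers with $\gamma_i>0$. Set
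$$\Delta(\sigma,\gamma)=S(\gamma)-\sum_{i:\,b_i=\bar b}\gamma_i\ \ge0.$$
Choose weights $y(\sigma,\gamma)\ge0$ to minimize $\sum y\Delta$ subject to
$$\sum_{(\sigma,\gamma):\ b_i=b,\ \gamma_i=g}y(\sigma,\gamma)=d_{i,b}(g)\qquad\text{for all $i$, partial $b$, and $g\in\Gamma$.}$$
This finite linear program is feasible, since one may give $b$ to $i$ alone. Its constraints imply $\sum y\le\bar d$. By duality there are numbers $z_{i,b}(g)$ with
\begin{equation}\label{e:dual}
\sum_{i:\,b_i\text{ partial}}z_{i,b_i}(\gamma_i)\le\Delta(\sigma,\gamma)\ \text{ for every pair},\qquad \sum z\,d=\sum y\Delta.
\end{equation}

\emph{The adjustment.} For each pair with $y>0$, give $\sigma$ the intensity $y(\sigma,\gamma)\prod_i\chi_i(v_i)$, where
$$\chi_i=\frac{\partial_{b_i}h_i\,\one\{\hat c_i=\gamma_i\}}{d_{i,b_i}(\gamma_i)}\ \text{ if $b_i$ is partial},\qquad \chi_i=\frac{\one\{\hat c_i=\gamma_i\}}{\Pr(\hat c_i=\gamma_i)}\ \text{ otherwise}.$$
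Each $\chi_i$ has mean one. By independence and the constraints on $y$, the effect on buyer $i$'s probability of $b$ is $\partial_bh_i$.\footnote{If $d_{i,b}(g)=0$, also give $b$ to $i$ alone with intensity $\partial_bh_i\one\{\hat c_i=g\}$. This intensity is almost surely zero, so it affects neither the other buyers nor any expectation. It makes the effect exact for every type.} Types with $c_i>\bar c$ are unaffected, and types with $c_i=0$ receive $\bar b$ neither before nor after. So $L_i$ vanishes for both groups. When the pair $(\sigma,\gamma)$ is used, the sum of $c_i$ over the holders of $\bar b$ falls by at most $\Delta(\sigma,\gamma)+k\delta$. Hence
\begin{equation}\label{e:loss}
\sum_i\E[c_iL_i]\le\sum z\,d+k\delta\bar d.
\end{equation}

\emph{The rule.} For partial $b$ and $c\le\bar c$, let
$$\psi_{i,b}(c)=\Big(\max_{g\in\Gamma,\ g\le\hat c}z_{i,b}(g)-k\delta\Big)_+,$$
and keep $\psi_{i,b}$ constant above $\bar c$. To check \eqref{e:rule}, suppose first that all $c_i\le\bar c$. Delete from the allocation every bundle that contributes zero to the left side. If no partial bundle remains, \eqref{e:rule} is immediate. Otherwise, let $\gamma_i$ attain the inner maximum for holders of partial bundles, and let $\gamma_i=\hat c_i$ for everyone else. By \eqref{e:dual},
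$$\sum_{i:\,b_i\text{ partial}}\psi_{i,b_i}(c_i)\le\Delta(\sigma,\gamma)-k\delta\le S(c_1,\dots,c_m)-\sum_{i:\,b_i=\bar b}c_i.$$
For a general profile, cap each $c_i$ at $\bar c$. This lowers the right side of \eqref{e:rule} by the sum of the $k$ largest excesses $(c_i-\bar c)_+$, and it lowers the left side by no more. So $\psi$ is a cost-sharing rule.

Finally, $z_{i,b}(\hat c)\le\psi_{i,b}(c)+k\delta$. With \eqref{e:loss}, this proves the lemma once $2k\delta\bar d\le\tau$. \QED

The next lemma moves the grand bundle between buyers who are nearly tied. This lets the seller favor some types over others with similar $V$ at almost no cost. Let $i'$ be the buyer who follows $i$ in cyclic order. Let $E_i$ be the event that, among the $m-2$ buyers other than $i$ and $i'$, exactly $k-1$ have $c>\tilde c$ and the rest have $c=0$. \emph{Because $k<m$}, this event has positive probability for any threshold $\tilde c\in(0,\bar V)$.

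\begin{lemma}\label{l:ties}
Let $w_i(v_i)$ be bounded measurable functions that vanish unless $0<c_i\le\bar c$. For every $\tau>0$ there are smooth functions $\eta_i(V)$ with compact support in $(r_i,\bar V)$, and an adjustment that uses no partial bundles, such that the effect on buyer $i$'s probability of $\bar b$ is $e_i=w_i+\eta_i$ and $\sum_i\E[c_ie_i]\ge-\tau$.
\end{lemma}

\textbf{Proof of Lemma \ref{l:ties}.} Fix $\tilde c\in(\bar c,\bar V)$. Let $\delta=\bar c/J$, with $J$ large enough that $\bar c+\delta<\tilde c$. For $\ell=1,\dots,J+1$, let $I_{i\ell}$ be the interval of values $V$ on which $(\ell-1)\delta<c_i\le\ell\delta$. Let $\omega_{i\ell}(V)\ge0$ be smooth, with mean one and compact support in the interior of $I_{i\ell}$. Put
$$\mu=\delta+2\max_{i,\ell}\E[|w_i|\one_{I_{i\ell}}],\qquad \eta_i=-\sum_{\ell\le J}\E[w_i\one_{I_{i\ell}}]\,\omega_{i\ell}-\mu\,\omega_{i,J+1}.$$
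For $\ell\le J$, the function $e_i\one_{I_{i\ell}}$ has mean zero, and its absolute value has mean at most $2\E[|w_i|\one_{I_{i\ell}}]\le\mu$. By adding the same multiple of $\omega_{i\ell}$ to its positive and negative parts, we can write it as $\alpha_{i\ell}-\beta_{i\ell}$, where both terms are bounded, nonnegative, zero outside $I_{i\ell}$, and of mean $\mu$. Let $\beta_{i,J+1}=\mu\,\omega_{i,J+1}$.

Suppose $E_i$ occurs, $V_i\in I_{i\ell}$, and $V_{i'}\in I_{i',\ell+1}$. Then $i'$ wins in the bundle auction and $i$ does not. For each $i$ and $\ell\le J$, transfer the bundle from $i'$ to $i$ with intensity
$$\frac{\alpha_{i\ell}(v_i)\,\beta_{i',\ell+1}(v_{i'})\,\one_{E_i}}{\mu\Pr(E_i)}.$$
The effect is $\alpha_{i\ell}$ on $i$, is $-\beta_{i',\ell+1}$ on $i'$, and is zero on everyone else. Next, let $O_i$ be the event that all of $i$'s rivals have $c=0$, and withhold the bundle from $i$ with intensity $\beta_{i1}(v_i)\one_{O_i}/\Pr(O_i)$. The total effect on $i$ is $\sum_{\ell\le J}\alpha_{i\ell}-\sum_{\ell\le J+1}\beta_{i\ell}=e_i$.

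Since $c_i$ varies by at most $\delta$ on each interval, $\E[c_ie_i]\ge-2\delta\,\E|w_i|-\mu\tilde c$. Both $\delta$ and $\mu$ tend to zero as $J$ grows. \QED

\begin{lemma}\label{l:price}
If pure bundling is optimal, there is a cost-sharing rule such that
\begin{equation}\label{e:key}
G_i(h)\le\E[\psi_i(c_i)\cdot\nabla_xh]\qquad\text{for every $i$ and every $h\in H_i$.}
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{l:price}.} Fix $(h_i)_i$ and $\tau>0$, and add up three adjustments. The first is that of Lemma \ref{l:split}. The second is that of Lemma \ref{l:ties} with $w_i=\partial_Vh_i\one\{c_i>0\}+L_i$. The third gives $\bar b$ to $i$ with intensity $\partial_Vh_i\one\{c_i=0\}\one_{O_i}/\Pr(O_i)$, which is nonnegative by Definition \ref{d:H}(c).

Let $A_i(V)$ be $i$'s probability of winning the bundle auction. After the adjustment, his interim probabilities for the grand and the partial bundles are
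$$a_i(v)=\big(A_i+\epsilon\,\partial_Vh_i+\epsilon\,\eta_i,\ \ \epsilon\,\nabla_xh_i\big).$$
Define $N_i(V)=\int_0^V\eta_i$ and
$$u_i(v)=\int_0^VA_i(s)\,ds+\epsilon\,h_i(v)+\epsilon\,N_i(V),$$
and charge $a_i(v)\cdot v-u_i(v)$.

I claim that $u_i$ is convex on $C\cap\{V<\bar V\}$ for small $\epsilon$. Take $V'\in(r_i,\bar V)$ strictly above the supports of $h_i$ and $\eta_i$, and define $E_i$ with a threshold above $\varphi_i(V')$. For $r_i\le s<s'\le V'$, Assumption \ref{a:reg} gives
$$A_i(s')-A_i(s)\ge\Pr(E_i)\Pr\big(\varphi_i(s)<c_{i'}<\varphi_i(s')\big)\ge2\lambda(s'-s)$$
for a constant $\lambda>0$. So $\int_0^VA_i-\lambda(V-r_i)_+^2$ is convex for $V\le V'$. Also, $\epsilon h_i+\epsilon N_i+\lambda(V-r_i)_+^2$ is convex for small $\epsilon$, by Definition \ref{d:H}(d) and the smoothness of $\eta_i$. Thus $u_i$ is convex for $V\le V'$. Above the two supports, $u_i$ equals $\int_0^VA_i$ plus a constant, and is again convex. The two regions overlap, so the claim follows.

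The vector $a_i(v)$ is a subgradient of $u_i$ at $v$, which gives incentive compatibility. Individual rationality follows from $u_i(v)\ge\epsilon h_i(0)+\epsilon\nabla h_i(0)\cdot v\ge0$. So we have constructed a mechanism.

Integration by parts gives $\E[V_i\eta_i-N_i]=\E[c_i\eta_i]$. Using $\eta_i=e_i-w_i$, the gain in revenue over the bundle auction is $\epsilon$ times
$$\sum_i\E[v_i\cdot\nabla h_i-h_i+c_i\eta_i]=\sum_i\big(G_i(h_i)+\E[c_ie_i]-\E[c_iL_i]\big)\ge\Phi(h,\psi)-2\tau,$$
where $\psi$ is the rule from Lemma \ref{l:split} and
$$\Phi(h,\psi)=\sum_i\big(G_i(h_i)-\E[\psi_i(c_i)\cdot\nabla_xh_i]\big).$$
The gain cannot be positive and $\tau$ is arbitrary. Hence $\inf_\psi\Phi(h,\psi)\le0$ for every $h\in\prod_iH_i$.

It remains to find one rule that works for all $h$. I use the following case of the minimax theorem of \citet{fan}: if $X$ is convex, $Y$ is convex and compact, and $\Phi:X\times Y\to\mathbb R$ is affine in each argument and continuous in the second, then $\min_Y\sup_X\Phi=\sup_X\min_Y\Phi$. View a rule as the family of random variables $\psi_{i,b}(c_i)$. The set of rules is convex. It is compact in $L^1$ by Helly's selection theorem and dominated convergence, since $0\le\psi_{i,b}(c_i)\le V_i$ and pointwise limits preserve \eqref{e:rule}. So some rule has $\Phi(h,\psi)\le0$ for all $h$. Setting $h_j=0$ for $j\ne i$ gives \eqref{e:key}. \QED

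\begin{remark}\label{r:sym}
The rules that satisfy \eqref{e:key} form a convex set. By averaging, the rule may therefore be chosen invariant under all permutations of buyers and products that leave the distribution of types unchanged.
\end{remark}

The next three lemmas concern one buyer, so I drop the index $i$. The following observation supplies members of $H$.

\begin{remark}\label{r:hess}
Let $\zeta(V)$ be smooth and zero above some level. Let $g(V,x)$ be smooth, with a positive definite Hessian in $x$. Then $\zeta^2g+MV^2$ is convex on $C$ for large $M$. Indeed, by compactness there are $\lambda,B>0$ such that its second derivative in direction $(s,y)$ is at least $\lambda\zeta^2|y|^2-B|\zeta||y||s|+(2M-B)s^2$.
\end{remark}

\begin{lemma}\label{l:vol}
A rule that satisfies \eqref{e:key} passes the volume test.
\end{lemma}

\textbf{Proof of Lemma \ref{l:vol}.} Let $g$ be nice, and let $\zeta$ be smooth with compact support in $(0,q^*)$. Consider
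$$h(V,x)=\frac{\zeta(q)^2}{q}\,g\big(qx-K(q)\big),\qquad q=1-F(V).$$
Near the support of $h$, the functions $\zeta(q)/\sqrt q$, $q$ and $K(q)$ are Lipschitz in $V$. Mollifying them yields members of $H$, by Remark \ref{r:hess}. These members and their gradients converge boundedly, for almost every $V$, to $h$ and its gradient. So \eqref{e:key} holds for $h$.

Above the reserve, $V-c=q/f(V)$, so that $(V-c)\partial_V=-q\,\partial_q$. Therefore
$$0\ge G(h)-\E[\psi\cdot\nabla_xh]=\E\big[-\partial_q(qh)+(x-\psi)\cdot\nabla_xh\big].$$
Now $\partial_q(qh)=(\zeta^2)'g+\zeta^2\,\nabla g\cdot(x-\psi)$ and $\nabla_xh=\zeta^2\nabla g$. The terms in $\nabla g$ cancel, leaving
$$\int_0^{q^*}(\zeta^2)'(q)\ \E g(\Pi(q))\,dq\ge0.$$
By Assumption \ref{a:cont}, $\E g(\Pi(q))$ is continuous in $q$. Let $\zeta^2$ rise from zero to one near $q$ and fall back near $q'$. In the limit, $\E g(\Pi(q))\ge\E g(\Pi(q'))$ for $q<q'<q^*$. Continuity extends this to $q'=q^*$, and Remark \ref{r:smooth} extends it to every nondecreasing convex $g$. \QED

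\begin{lemma}\label{l:excl}
Inequality \eqref{e:key} implies the exclusion test.
\end{lemma}

\textbf{Proof of Lemma \ref{l:excl}.} Let $g(v)\ge0$ be nice. Let $\zeta(V)$ be smooth and nonincreasing, equal to one up to $r+\delta$ and to zero from $r+2\delta$ on. Then $h=\zeta^2g$ is convex for $V\le r+\delta$, so $h\in H$ by Remark \ref{r:hess}. Since $c=0$ and $\psi=0$ below the reserve, \eqref{e:key} reads
$$\E[(v\cdot\nabla g-g)\one\{V\le r\}]+\int(1-F(V))\,(\zeta^2)'(V)\,\E[g\mid V]\,dV+O(\delta)\le0.$$
Letting $\delta\to0$,
\begin{equation}\label{e:smoothexcl}
\E[(v\cdot\nabla g-g)\one\{V\le r\}]\le q^*\,\E[g\mid V=r].
\end{equation}

A menu's utility may have kinks that carry positive probability, so one more step is needed. Apply \eqref{e:smoothexcl} to $g_\lambda(v)=g(\lambda v)/\lambda$, for which $v\cdot\nabla g_\lambda-g_\lambda=\lambda\,\partial_\lambda g_\lambda$. Integrating against $d\lambda/\lambda$ over $[1,\Lambda]$ gives
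$$\E[(g_\Lambda-g)\one\{V\le r\}]\le q^*\int_1^\Lambda\E[g_\lambda\mid V=r]\,\frac{d\lambda}{\lambda}.$$
No derivatives remain, so by Remarks \ref{r:u} and \ref{r:smooth} this inequality holds for $g=u$. From $u(\Lambda v)\ge\Lambda\,a(v)\cdot v-p(v)$ we get $u_\Lambda(v)-u(v)\ge(1-1/\Lambda)\,p(v)$. Substitute this, divide by $\Lambda-1$, and let $\Lambda\downarrow1$. \QED

Lemmas \ref{l:price}--\ref{l:excl} establish necessity.

\textbf{Proof of sufficiency.} This direction does not use $k<m$. Let $\tilde\psi(q)=\big(c(q),\psi(c(q))\big)$ list the costs of all nonempty bundles. Write $\E[\,\cdot\mid q]$ for the expectation conditional on $V=P(q)$.

\begin{lemma}\label{l:suff}
Suppose $\Pi(q)$ is declining on $[q_0,q_1]\subset(0,1)$. For any menu, let $W(q)=q\,\E[u\mid q]$. Then
$$\int_{q_0}^{q_1}\E[\,p-a\cdot\tilde\psi(q)\mid q]\,dq\le W(q_0)-W(q_1).$$
\end{lemma}

\textbf{Proof of Lemma \ref{l:suff}.} Let $\tilde K(q)=\int_0^q\tilde\psi$ and $\tilde\Pi(q)=q\,(P(q),x(q))-\tilde K(q)$. The vector $\tilde\Pi(q)$ is $\Pi(q)$ with one more coordinate, $R(q)-\int_0^qc$, which is deterministic and nonincreasing. So $\tilde\Pi$ is declining too.

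Take $q<q'$ in $[q_0,q_1]$, and use the nondecreasing convex function $z\mapsto q\,u\big((z+\tilde K(q))/q\big)$. We obtain
\begin{align*}
W(q)&\ge q\,\E\Big[u\Big(v+\frac{(q'-q)v-\int_q^{q'}\tilde\psi}{q}\Big)\ \Big|\ q'\Big]\\
&\ge W(q')+(q'-q)\,\E[p\mid q']-\E[a\mid q']\cdot\int_q^{q'}\tilde\psi.
\end{align*}
The second line uses the subgradient $a(v)$ and the identity $a\cdot v=u+p$. The last two terms are bounded by a constant times $q'-q$, so $W$ is the sum of a nonincreasing function and a linear one. Hence $W$ is differentiable almost everywhere, and $W(q_0)-W(q_1)\ge-\int_{q_0}^{q_1}W'$. Letting $q\uparrow q'$ in the display gives $-W'(q')\ge\E[p-a\cdot\tilde\psi(q')\mid q']$ for almost every $q'$. \QED

Now suppose both tests hold, and take any mechanism. Apply Lemma \ref{l:suff} to buyer $i$'s interim menu, with $q_1=q_i^*$ and $q_0\to0$. By Remark \ref{r:u}, $W(q_0)\le q_0u_i(0)+R_i(q_0)\to0$. Therefore
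$$\E[p_i\one\{V_i>r_i\}]\le\E[\psi_{i,b_i}(c_i)]-q_i^*\,\E[u_i\mid V_i=r_i],$$
where $b_i$ is the random bundle that $i$ receives. Adding the exclusion test gives $\E[p_i]\le\E[\psi_{i,b_i}(c_i)]$. Summing over buyers and using \eqref{e:rule}, revenue is at most $\E S(c_1,\dots,c_m)$, which the bundle auction attains. This proves the theorem. \QED

\section{Discussion}\label{s:disc}

Assumptions \ref{a:reg} and \ref{a:cont}, and $k<m$, are maintained in this section. Buyers are called \emph{identical} if their types have the same distribution.

\subsection{Discussion of the assumptions}

\textbf{Regularity:} Assumption \ref{a:reg} concerns only the grand bundle. Together with scarcity, it makes a served buyer's probability of winning strictly increasing in $V$. This would fail on an ironed interval, for a buyer who is sure to win, or under unlimited supply. Assumption \ref{a:reg} also makes reserve prices bind. The values of partial bundles need not have a density, be monotonic in any index, or yield single-peaked profits.

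\textbf{The exclusion test:} This test ranges over all menus, although it involves only one buyer and only types at or below the reserve. It can often be dropped.

\begin{proposition}\label{p:excl}
Buyer $i$ passes the exclusion test in each of the following cases.
\begin{enumerate}[(a)]
\item The revenue vector $q\,x_i(q)$ is declining on $[q_i^*,1)$.
\item There is a $\sigma$-finite measure $\nu$ such that, for each $V\in(\underline V_i,r_i]$, the relative values $\rho=x/V$ have conditional distribution $f(V,\rho)\,\nu(d\rho)/f_i(V)$, and $V^2f(V,\rho)$ is nondecreasing in $V$ on this interval.
\end{enumerate}
If every buyer satisfies (a) or (b), the volume test alone is necessary and sufficient.
\end{proposition}

Case (a) plays the role of single-peakedness in \citet{ghili}: revenues from partial bundles do not recover past $q_i^*$. Case (b) is a version of the condition of \citet{mm}, imposed only below the reserve.

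\subsection{Interpretation of the Result and Relation to Literature}\label{s:interp}

The cost-sharing rule can be eliminated in three leading cases. The first has two symmetric products and otherwise general types.

\begin{corollary}\label{c:two}
Let $n=2$, with identical buyers whose distribution is symmetric across the products. For any $k<m$, the volume test holds if and only if
$$q\,\Big(x_1(q)-\tfrac12P(q),\ x_2(q)-\tfrac12P(q)\Big)$$
is declining on $(0,q^*]$.
\end{corollary}

The second case has one-dimensional types.

\begin{corollary}\label{c:one}
Let $k=1$, with identical buyers. Suppose $x(q)$ is deterministic and each $R_b(q)=q\,x_b(q)$ is concave and continuously differentiable. Then pure bundling is optimal if and only if
$$\sum_jR_{b_j}'(q)\le R'(q)$$
for every $q\in(0,q^*]$ and every collection of at most $m$ disjoint partial bundles $b_j$.
\end{corollary}

At $q=q^*$, this says that no partial bundle gains from selling more than $q^*$, which is the weak form of Ghili's test. Competition requires a comparison at every smaller volume as well, and it lets several parts challenge the whole together. The sufficiency half of this corollary is the virtual-surplus logic of \citet{levin}.

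The third case is ratio monotonicity. Its hypothesis is weaker than the first-order condition of \citet{hh21}, since relative values may also spread out as $V$ rises.

\begin{corollary}\label{c:ratio}
Let $k=1$, with identical buyers. Suppose $\rho(q)=x(q)/P(q)$ is declining on $(0,1)$. Let $\theta_b$ be the essential supremum of $x_b/V$. Then pure bundling is optimal if and only if $\sum_j\theta_{b_j}\le1$ for every collection of at most $m$ disjoint partial bundles.
\end{corollary}

So ratio monotonicity, which suffices for one buyer, does not suffice in an auction.

\textbf{Parametric Examples:} Let the products have independent values $y_1,\dots,y_n$. Let $x_b=\sum_{j\in b}y_j$ and $V=\alpha\sum_jy_j$, where $\alpha\ge1$ measures complementarity.

\begin{proposition}\label{p:ex}
Suppose buyers are identical and have these values.
\begin{enumerate}[(a)]
\item If the $y_j$ are standard exponential and $k=1$, pure bundling is optimal if and only if $\alpha\ge\min\{m,n\}$.
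\item If $n=2$ and the $y_j$ are uniform on $[0,1]$, then for any $k<m$, pure bundling is optimal if and only if $\alpha\ge4$.
\end{enumerate}
\end{proposition}

In (b), once $\alpha\ge2$ no product is worth more than half of the pair, so splitting never raises total surplus. For $2\le\alpha<4$, the seller nevertheless gains by sometimes selling a product alone.

\subsection{Implications for Auction Design}

With unlimited supply, a seller may keep products together purely in order to screen buyers. Under scarcity, and with identical buyers, that motive is never enough.

\begin{corollary}\label{c:eff}
Suppose buyers are identical and pure bundling is optimal. Then, almost surely, whenever at least $k$ buyers exceed the reserve, the bundle auction maximizes total surplus among all feasible allocations.
\end{corollary}

This holds even if supply falls short by a single unit. The theorem also turns the finding of \citet{palfrey} and \citet{chak}, that bundling suits thin markets, into a statement about fully optimal mechanisms.

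\begin{corollary}\label{c:number}
(a) If pure bundling is optimal, it remains optimal when any of the buyers are removed, even if $k$ or fewer remain. (b) With identical buyers, pure bundling is optimal either for all $m\ge nk$ or for no $m\ge nk$.
\end{corollary}

For $k=1$ and identical buyers, then, pure bundling is optimal either for every number of buyers or only up to a critical number smaller than $n$. Proposition \ref{p:ex}(a) shows that every critical number from $2$ to $n-1$ occurs.

\section{Conclusion}\label{s:conc}

Under regularity and continuity, the optimality of pure bundling for scarce products is decided by a volume test and an exclusion test, whatever the dimension of the buyers' types. Competition separates buyers by their value for the grand bundle, and this separation allows each sales volume to be tested on its own.

Two questions remain. One is whether a comparably explicit condition is necessary when served buyers are pooled, as they are under unlimited supply or ironing. The other is what the optimal auction looks like when the tests fail. The proof of necessity finds an improvement in that case, but not an optimum.

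\appendix
\section{Proofs for Section \ref{s:disc}}

\textbf{Proof of Proposition \ref{p:excl}.} (a) On $[q^*,1)$ we have $\tilde\psi=0$ and $K$ is constant, so $\Pi$ is declining there under any rule. Apply Lemma \ref{l:suff} with $q_0=q^*$, use $W(q_1)\ge0$, and let $q_1\to1$.

(b) Fix $\rho$, and let $U(V)=u(V,V\rho)-u(0)$. This function is convex and nonnegative for $V\ge0$, with $U(0)=0$. At any type on this ray where $U$ is differentiable, $a\cdot v=VU'$. Hence
$$p\le VU'-U=V^2\,(U/V)',$$
and the right side is nonnegative. Therefore
$$\int_{\underline V}^{r}p\,f(V,\rho)\,dV\le r^2f(r,\rho)\,\frac{U(r)}{r}\le r\,f(r,\rho)\,u(r,r\rho).$$
Integrate against $\nu$ and use $r f_i(r)=q^*$. \QED

\textbf{Proof of Corollary \ref{c:two}.} Charging $c/2$ for each product is a cost-sharing rule, because the weights $|b_i|/2$ are at most one and sum to at most $k$. It yields the displayed vector.

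Conversely, suppose some rule passes the volume test. The buyers are identical and the products symmetric, so the vector $(\psi_{i,1},\psi_{i,2})$ of any buyer, and the same vector with its coordinates swapped, each make $\Pi$ declining. The set of cost vectors with this property is convex. To see this, let $K^1$ and $K^2$ be two cumulative costs that have it. Divide $[q,q']$ into $2J$ equal intervals, and use the increments of $K^1$ and $K^2$ on alternate intervals. Since $\succeq$ is transitive and is preserved by adding constants,
$$q\,x(q)\succeq q'x(q')-(\text{sum of the increments used}).$$
The marginal costs are bounded and monotone on $[q,q']$, so as $J\to\infty$ this sum tends to the increment of $(K^1+K^2)/2$. This proves closure under midpoints, and convexity follows by taking limits.

We may thus average the rule over buyers and products, obtaining one function $\psi$. Give $\bar b$ to $k-1$ buyers and one product each to two others, all at a common $c$. Then \eqref{e:rule} gives $\psi(c)\le c/2$. Raising $\psi$ to $c/2$ subtracts a nondecreasing deterministic vector from $\Pi$, which keeps it declining. \QED

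\textbf{Proof of Corollary \ref{c:one}.} Here the volume test says that $R_b'(q)\le\psi_{i,b}(c(q))$ for almost every $q\le q^*$. Give the disjoint bundles to different buyers, sum, and use \eqref{e:rule} and continuity. This proves necessity. Conversely, define $\psi_{i,b}(c(q))=\max\{R_b'(q),0\}$ for $q\le q^*$. This is nondecreasing in $c$ by concavity, satisfies \eqref{e:rule} by hypothesis, and passes the volume test. Since $R_b'(q^*)\le0$, concavity also gives Proposition \ref{p:excl}(a). \QED

\textbf{Proof of Corollary \ref{c:eff}.} For $q_0<q\le q^*$, the volume test gives $\E[\Pi_{i,b}(q)_+]\le\E[\Pi_{i,b}(q_0)_+]\le R(q_0)$. Letting $q_0\to0$, we find that almost surely
\begin{equation}\label{e:top}
x_b(q)\le\frac{K_{i,b}(q)}{q}=\int_0^1\psi_{i,b}(c(\lambda q))\,d\lambda.
\end{equation}
For $b=\bar b$, the same integral equals $P(q)$.

Next, offer a partial bundle $b$ alone at any price above $K_{i,b}(q^*)/q^*$. Types with $V=r$ earn no rent, so by the exclusion test the excluded types who buy have probability zero. Thus, with $\tilde q_i=\min\{1-F(V_i),q^*\}$, buyer $i$'s value for any bundle $b$ is almost surely at most $\int_0^1\psi_{i,b}(c(\lambda\tilde q_i))\,d\lambda$. By \eqref{e:rule}, the surplus of any feasible allocation is at most
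$$\int_0^1S\big(c(\lambda\tilde q_1),\dots,c(\lambda\tilde q_m)\big)\,d\lambda=S\big(\max\{V_1,r\},\dots,\max\{V_m,r\}\big).$$
The equality holds because the ranking of the buyers does not depend on $\lambda$. When at least $k$ buyers exceed $r$, the bundle auction attains this bound. \QED

\textbf{Proof of Corollary \ref{c:ratio}.} Suppose the inequalities hold. Then $\psi_{i,b}(c)=\theta_bc$ is a cost-sharing rule, and $\Pi(q)=R(q)(\rho(q)-\theta)$ on $(0,q^*]$. This is declining, because $\rho$ is declining, $\rho-\theta\le0$, and $R$ increases there. On $[q^*,1)$, the vector $qx(q)=R(q)\rho(q)$ is declining, because $\rho\ge0$ and $R$ decreases. So Proposition \ref{p:excl}(a) applies.

Conversely, let $\theta_b(q)$ be the essential supremum of $\rho_b(q)$. Since $\rho$ is declining, $\theta_b(q)$ is nonincreasing, and it tends to $\theta_b$ as $q\to0$. If pure bundling is optimal, \eqref{e:top} and \eqref{e:rule} give $\sum_j\theta_{b_j}(q)\le1$ for $q\le q^*$. Let $q\to0$. \QED

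\textbf{Proof of Proposition \ref{p:ex}.} (a) The value $V$ has a gamma distribution with shape $n$, which satisfies Assumption \ref{a:reg}. The shares $y_j/\sum_ly_l$ are uniform on the simplex and independent of $V$. So Corollary \ref{c:ratio} applies, with $\theta_b=1/\alpha$ for every partial $b$. The largest admissible collection has $\min\{m,n\}$ bundles.

(b) Let $s=y_1+y_2$. The virtual value is $\alpha(\frac32s-\frac1s)$ for $s\le1$ and $\alpha(\frac32s-1)$ for $s\ge1$. Both assumptions hold, and the reserve is at $s=\sqrt{2/3}$. For $s\le1$, the shares are independent of $s$ and the density of $s$ increases, so Proposition \ref{p:excl}(b) applies.

The vector in Corollary \ref{c:two} is distributed as $(\lambda\xi-\mu,\,-\lambda\xi-\mu)$, where $\xi$ is uniform on $[-1,1]$ and
$$\lambda(q)=\tfrac12\,q\min\{s,2-s\},\qquad\mu(q)=\tfrac12(\alpha-1)\,qs.$$
The function $\lambda$ increases on $(0,q^*]$. If the vector is declining, the top of each coordinate's support, $\lambda-\mu$, is nonincreasing in $q$. Conversely, if $\lambda-\mu$ is nonincreasing, then both coordinates are nonincreasing for each value of $\xi$. So the volume test holds exactly when $\lambda-\mu$ is nonincreasing.

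For $\sqrt{2/3}\le s\le1$, we have $\lambda-\mu=(2-\alpha)qs/2$, which is nonincreasing in $q$ if and only if $\alpha\ge2$. For $s\ge1$, put $z=2-s$, so that $q=z^2/2$. Then
$$\lambda-\mu=\tfrac14z^2\big(\alpha z-2(\alpha-1)\big).$$
This is nonincreasing on $(0,1]$ if and only if $3\alpha\le4(\alpha-1)$, that is, $\alpha\ge4$. \QED

\textbf{Proof of Corollary \ref{c:number}.} (a) Put $c_i=0$ and $b_i=\emptyset$ in \eqref{e:rule} for the buyers who are removed. This shows that the rule remains a cost-sharing rule for the others. Both tests still hold, and they are sufficient for any number of buyers.

(b) Suppose pure bundling is optimal for some $m\ge nk$. By Remark \ref{r:sym} and Lemma \ref{l:vol}, the volume test is passed by a rule that is the same for all buyers. A feasible allocation has at most $nk$ nonempty bundles, and further buyers can only raise $S$. So this rule satisfies \eqref{e:rule} for any number of buyers. The exclusion test does not depend on $m$. \QED

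\end{document}
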